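# When Two Heads Are Better than One: Exact Margin Thresholds for Robust Learning with Transduction and Rejection

Claude

*Autonomous unpublished manuscript*

## Abstract

Transduction and rejection have been proposed as complementary defenses against bounded adversarial perturbations. We determine exactly when they are complementary. Suppose that each training input is independently moved by at most $a$, that the test inputs are adversarially moved by at most $b$, and that some hypothesis in a VC class is robustly correct at radius $\gamma$. For all $a,b>0$, we find the smallest margin $\gamma$ that guarantees learnability with neither tool, with either one, and with both. For $a=b=\epsilon$, it is $3\epsilon$ with neither, $5\epsilon/2$ with rejection, $2\epsilon$ with transduction, and $3\epsilon/2$ with both. The upper bounds hold in every normed space. Below each threshold, a class of VC dimension one in $\ell_\infty$ forces error $1/2$ at every sample size. Hence some problems can be learned with the two tools together and with neither alone. At equal budgets, throughout the range where both are needed, the optimal error is $\tilde\Theta(\sqrt{\eta+d/n})$. Here $d$ is the VC dimension, $n$ is the sample size, and $\eta$ bounds the best robust risk at radius $\gamma$.

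## 1 Introduction

Two relaxations of robust classification have received sustained attention. With *transduction*, the learner sees the whole perturbed test batch before labeling it. With *rejection*, it may abstain, and abstaining is an error only on an unperturbed input. Goldwasser et al. (2020) showed that the combination can handle even unrestricted test perturbations. Palumbo et al. (2024) argued that it also helps against bounded perturbations, by reducing the margin that the data must have.

Their theorem leaves a gap. Against perturbations of radius $\epsilon$, their learner is accurate at margin $2\epsilon/3$ *provided that it returns an answer*. An answer is guaranteed only at margin $2\epsilon$, where transduction alone already suffices (Montasser et al., 2021). Moreover, optimal inductive learners have since been found for clean training data (Montasser, 2026; Hanneke & Shaeiri, 2026), which removes the apparent advantage of transduction in sample complexity. So the basic question remains: is there a robust learning problem with known, bounded perturbations that needs both tools?

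We show that there is, once the training inputs can also be moved. Both Montasser et al. (2021) and Palumbo et al. (2024, Appendix A.3) allow training perturbations. We study the version in which they are applied independently to each example. This covers per-example poisoning, as well as any label-preserving shift that moves inputs by a bounded distance.

**Table 1.** Necessary and sufficient margins for training budget $a$ and test budget $b$. The last column gives the error achieved at or above the threshold, up to a logarithm.

| Setting | Margin threshold | $a=b=\epsilon$ | Error |
|---|---|---|---|
| Induction (I) | $\gamma_{\rm I}=2a+b$ | $3\epsilon$ | $\eta+d/n$ |
| Rejection (R) | $\gamma_{\rm R}=2a+b/2$ | $5\epsilon/2$ | $\eta+d/n$ |
| Transduction (T) | $\gamma_{\rm T}=\min\{2a+b,\ \max\{a+b,2b\}\}$ | $2\epsilon$ | $\eta+d/n$ |
| Both (TR) | $\gamma_{\rm TR}=\min\{2a+b/2,\ \max\{a+b/2,b\}\}$ | $3\epsilon/2$ | $\sqrt{\eta+d/n}$ |

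For $b\le a$, the thresholds are $2a+b$, $2a+b/2$, $a+b$ and $a+b/2$. Thus **transduction halves the cost of the training perturbation, and rejection halves the cost of the test perturbation.** Our learner for the last row always returns an answer. To our knowledge, it is the first such learner for general VC classes that goes below $2\epsilon$ when training and test inputs are both perturbed by $\epsilon$. We also prove that its square-root rate is unavoidable there.

Section 2 discusses earlier work and Section 3 defines the model. Section 4 states the results, and Section 5 gives the defense and outlines the matching attacks. Full proofs are in Appendix A.

## 2 Related Work

With clean training data, Montasser et al. (2019) proved that VC classes are robustly learnable, with a bound exponential in the VC dimension. Montasser (2026) and Hanneke & Shaeiri (2026) made the dependence linear. Tramèr (2022) showed that classification at radius $b/2$ and classification with rejection at radius $b$ are equivalent when computation is ignored. Tao et al. (2022) studied small training perturbations that damage test robustness, and observed that enlarging the radius of adversarial training compensates for them. Our two inductive upper bounds follow by combining these results.

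In the transductive setting, Montasser et al. (2021) obtained error $\tilde O(d/n)$ at margin $2\epsilon$, even when the training perturbations depend on the whole sample. At equal budgets, our upper bound for transduction alone is essentially theirs. Chen et al. (2021) separated transduction from induction on particular instances at fixed sample sizes. Our separations hold for a fixed class at all sample sizes.

Goldwasser et al. (2020) combined the two tools and proved square-root upper and lower bounds for unrestricted test perturbations. Their bound on rejections concerns points from the training distribution, so it does not protect clean test points after that distribution has moved. Our greedy defense and our rate lower bound are inspired by theirs. The idea of analyzing an unobserved point between an input and its perturbation comes from Palumbo et al. (2024). We place that point along the *training* perturbation, including for test examples.

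## 3 Preliminaries

Let $\mathcal X$ be a normed space with closed balls $B(x,r)$, and let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$. We make the usual measurability assumptions. A classifier $h$ is *$r$-robustly correct* at $(x,y)$ if $h\equiv y$ on $B(x,r)$. Write $\mathrm R_r(h;\mathcal D)$ for the probability under $\mathcal D$ that this fails.

We assume that some $h^*\in\mathcal H$ has $\mathrm R_\gamma(h^*;\mathcal D)\le\eta$, where $0\le\eta\le 1/2$. We call $\gamma$ the *margin*. The realizable case is $\eta=0$.

The adversary acts twice.

1. It chooses a *channel*: a randomized map that sends $(x,y)$ to a point $w\in B(x,a)$. The channel may depend on $\mathcal D$ and on the learner. It is applied independently to $n$ examples from $\mathcal D$, and the learner receives the pairs $(w_i,y_i)$.
2. Then $m$ test examples $(\tilde x_j,\tilde y_j)$ are drawn from $\mathcal D$. The adversary sees all training and test data, but not the learner's coins, and presents points $\tilde z_j\in B(\tilde x_j,b)$.

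The learner knows $\mathcal H,a,b,\gamma,\eta$, but not $\mathcal D$ or the channel. It may be randomized and improper.

**Induction.** The learner labels each $\tilde z_j$ using only that point and the training data. It errs if the label is not $\tilde y_j$.

**Rejection.** As in induction, but the learner may also output $\perp$. This output is an error exactly when $\tilde z_j=\tilde x_j$.

**Transduction.** The learner must label every point, and each output may depend on the whole test batch.

**Transduction+Rejection.** Outputs may depend on the whole batch and may be $\perp$.

For $S\in\{\mathrm{I,R,T,TR}\}$, let $\mathcal E^S_{n,m}(\mathcal H;\gamma,\eta)$ be the minimax expected fraction of test errors. The infimum is over learners in setting $S$. The supremum is over distributions, channels and test adversaries as above. Random guessing shows that $\mathcal E^S_{n,m}\le 1/2$.

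## 4 Theoretical Analysis

Let $\gamma_S$ be the threshold in Table 1, and put
$$\rho=\eta+\frac dn\ln\frac{en}{d}.$$

**Theorem 4.1 (Exact thresholds).** *Let $a,b>0$ and $S\in\{\mathrm{I,R,T,TR}\}$.*

*(a) If $\gamma\ge\gamma_S$, then for every normed space, every class of VC dimension at most $d$, and all $n\ge d\ge1$,*
$$
\mathcal E^S_{n,n}(\mathcal H;\gamma,\eta)\le
\begin{cases}C\rho & S\in\{\mathrm{I,R,T}\},\\ C\sqrt\rho & S=\mathrm{TR},\end{cases}
$$
*where $C$ is an absolute constant.*

*(b) If $\gamma<\gamma_S$, there is a class $\mathcal H$ on $\ell_\infty$ of VC dimension one such that $\mathcal E^S_{n,m}(\mathcal H;\gamma,0)=1/2$ for all $n$ and $m$.*

*(c) If $S\in\{\mathrm{I,R}\}$ and $\gamma<\gamma_S$, then for all large $D$ there is a class on $\ell_\infty^D$ of VC dimension one for which error below $1/4$ requires $n=2^{\Omega(D)}$, even with $\eta=0$.*

In the worst case over classes, the rate $\rho$ is optimal up to its logarithm. This follows from the classical lower bound $\Omega(\eta+d/n)$, applied to well-separated points. The next theorem shows that the square root is also necessary.

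**Theorem 4.2 (The cost of a smaller margin).** *Let $a,b>0$ and $\gamma<\min\{a+b,\ 2a+b/2\}$. For every $d\ge1$, there is a class $\mathcal H$ on $\ell_\infty$ of VC dimension at most $d$ such that, for all $n\ge d$, all $m$ and all $\eta\le1/2$,*
$$\mathcal E^{\rm TR}_{n,m}(\mathcal H;\gamma,\eta)\ge\frac18\max\left\{\sqrt{d/n},\ \sqrt\eta\right\}.$$

**Corollary 4.3.** *Let $a=b=\epsilon$ and $3\epsilon/2\le\gamma<2\epsilon$. In the worst case over classes of VC dimension $d$ on $\ell_\infty$, with $m=n\ge d$, the minimax error is $1/2$ with transduction alone and $1/2$ with rejection alone. With both, it is $\tilde\Theta(\sqrt{\eta+d/n})$.*

For general budgets, Table 1 shows that there are margins at which both tools are needed if and only if $b<4a$. When $b\ge4a$, transduction lowers neither threshold. Its benefit in margin therefore comes from the difference between the training and test distributions.

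Palumbo et al. (2024) sought a margin below $2\epsilon$ together with a $\tilde O(d/n)$ rate and a constant-factor agnostic guarantee. Under equal training and test perturbations, Theorem 4.1 delivers the smaller margin. Theorem 4.2 shows that any reduction below $2\epsilon$ rules out the other two goals.

**Proof Sketch.** Take $a=b=\epsilon$ and $\gamma=3\epsilon/2$. Imagine applying the channel to every example, including the test examples. Call the midpoint between an example and its image its *anchor*. The learner does not see the anchors, but they are i.i.d. across both samples, and the test adversary cannot affect them.

A hypothesis that is $\epsilon/2$-robustly correct on the observed training data is correct on the training anchors. By the VC bound, it is correct on most test anchors. Each test anchor lies within $3\epsilon/2$ of the presented test input. So the hypothesis makes few mistakes among the inputs around which it is constant at radius $3\epsilon/2$.

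The target is constant at that radius around every clean test input. We cannot identify the target, but we can cover nearly all of these inputs with a few hypotheses and reject the rest.

## 5 Defense by Transduction and Rejection

Assume $m=n$ and $\gamma\ge\max\{a+b/2,b\}$. Define
$$
r=\max\{0,2a-\gamma\},\qquad \delta=d/n,\qquad k=2\bigl(\eta n+\ln(1/\delta)\bigr),
$$
$$
K=\max\bigl\{4k,\ 8\bigl(d\ln(2en/d)+\ln(1/\delta)\bigr)\bigr\}.
$$
Say that $h$ *certifies* $z$ if $h$ is constant on $B(z,b+r)$.

**Step (1).** Let $V$ be the set of $h\in\mathcal H$ that are $(\gamma-a)$-robustly correct on all but at most $k$ of the observed training examples.

**Step (2).** While some $h\in V$ certifies at least $\sqrt{nK}$ test inputs that are still unlabeled, label those inputs by $h$. When no such $h$ exists, reject all remaining inputs.

If $\gamma\ge\max\{a+b,2b\}$, rejection is unnecessary. In that case, replace Step (2) by choosing one $h\in V$ that certifies all but at most $k$ test inputs, and label the whole batch by $h$. If there is no such $h$, label arbitrarily.

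**Discussion on Computational Cost.** Step (2) uses at most $\sqrt{n/K}+1$ searches over $\mathcal H$. Each seeks robust accuracy on the training set and local constancy on the test set, as does the training objective of Palumbo et al. (2024). We do not claim that these searches take polynomial time.

### 5.1 Matching Attacks

In each lower bound, the channel moves training points to shared *hubs*, which hide where the points came from. Write $\beta=b$ without rejection and $\beta=b/2$ with rejection.

- **Induction, below $2a+\beta$.** An example consists of a random symbol and a secret symbol. Its hub reveals only the random one. A single test input reveals both, but not which is the secret. A batch would expose the secret through repetition.
- **Transduction, below $a+\beta$.** Two distributions on a cycle can be made to produce the same training and test data, with opposite test labels.
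- **Transduction, below $\min\{2\beta,2a+\beta\}$.** After seeing the training sample, the adversary chooses a second target that agrees with it and makes the batch consistent with both targets.
- **The square-root rate.** There are $q$ candidate targets, and the training distributions of any two differ on mass about $q^{-2}$. Each presented test input is clean under one target and has the opposite label under another. This forces error about $1/q$.

## 6 Conclusion

Transduction and rejection repair different losses. One reduces the margin lost to the training perturbation, and the other reduces the margin lost to the test perturbation. We determined both reductions exactly. Whenever $0<b<4a$, their combination learns problems that neither can learn alone.

## Appendix A: Proof Details

### A.1 Induction and Rejection: Upper Bounds

We use Theorem 1 of Hanneke & Shaeiri (2026). For a class of VC dimension $d$ and any known perturbation map, there is a learner that, from $n$ i.i.d. examples and with probability at least $1-\delta$, outputs a classifier of robust risk at most
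$$R^*+O\left(\sqrt{\frac{R^*(d+\log(1/\delta))}{n}}+\frac{d+\log(1/\delta)}n\right).$$
Here $R^*$ is the best robust risk in the class.

Let $\beta=b$ in setting I and $\beta=b/2$ in setting R, so that $\gamma\ge2a+\beta$. Let $\mathcal P$ be the law of $(w,y)$. Whenever $\|w-x\|\le a$,
$$B(x,\beta)\subseteq B(w,a+\beta)\subseteq B(x,\gamma).$$
The second inclusion gives $\mathrm R_{a+\beta}(h^*;\mathcal P)\le\eta$. Run the cited learner at radius $a+\beta$ with $\delta=d/(2n)$, and call its output $f$. The first inclusion gives
$$\mathbb E\,\mathrm R_\beta(f;\mathcal D)\le\mathbb E\,\mathrm R_{a+\beta}(f;\mathcal P)=O(\rho).$$
This settles setting I.

In setting R, apply Tramèr's transformation: output $f(z)$ if $f$ is constant on $B(z,b/2)$, and reject otherwise. Suppose $f\equiv y$ on $B(x,b/2)$. Then $x$ is accepted. Any accepted $z\in B(x,b)$ receives the label $f((x+z)/2)=y$. So the expected error is again $O(\rho)$. ∎

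### A.2 Transduction, with and without Rejection: Upper Bounds

Inductive learners are also transductive, and $\rho\le3/2$. By A.1, it therefore remains to treat setting TR with $\gamma\ge\max\{a+b/2,b\}$, and setting T with $\gamma\ge\max\{a+b,2b\}$. The definition of $r$ gives $0\le r\le a$ and $a-r\le\gamma-a$. It also gives
$$b+r\le\gamma\ \text{ in setting TR},\qquad 2b+r\le\gamma\ \text{ in setting T}.\tag{1}$$

For the analysis, apply the channel independently to each test example. For every example $(x,y)$ with channel output $w$, define its anchor
$$u=x+\frac ra(w-x).$$
Then $\|u-x\|\le r$ and $\|u-w\|\le\gamma-a$. The $2n$ labeled anchors are i.i.d.

**Lemma A.1.** *With probability at least $1-\delta$, every $h\in V$ mislabels at most $K$ of the test inputs that it certifies, for every choice of test perturbations.*

*Proof.* Every $h\in V$ errs on at most $k$ training anchors. If $h$ certifies $\tilde z_j$, then $h(\tilde z_j)=h(\tilde u_j)$, since $\|\tilde z_j-\tilde u_j\|\le b+r$. It thus suffices to bound the mistakes on anchors, which we do by the standard symmetrization argument.

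Pair the $i$th training anchor with the $i$th test anchor, and swap each pair independently with probability $1/2$. This preserves the joint law. Conditional on the pairs, Sauer's lemma leaves at most $(2en/d)^d$ mistake patterns.

Fix a pattern with $t>K$ mistakes in total. Its number of training mistakes has mean $t/2$, and is a constant plus at most $t$ independent Bernoulli variables. Since $k<t/4$, Hoeffding's inequality bounds the probability of at most $k$ training mistakes by $e^{-t/8}$. A union bound gives failure probability at most $(2en/d)^de^{-K/8}\le\delta$. ∎

Call an example *bad* if $h^*$ is not $\gamma$-robustly correct at it. The number $X$ of bad examples in either sample satisfies
$$\Pr(X>k)\le2^{-k}\,\mathbb E\,2^X\le2^{-k}e^{\eta n}\le\delta.$$
So with probability at least $1-3\delta$, the conclusion of Lemma A.1 holds and each sample has at most $k$ bad examples. Work on this event. Then $h^*\in V$, because $B(w,\gamma-a)\subseteq B(x,\gamma)$.

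In setting T, (1) shows that $h^*$ certifies every test input whose example is not bad. The learner therefore finds a hypothesis, and it makes at most $K+k$ errors.

In setting TR, Step (2) has at most $\sqrt{n/K}$ rounds, each assigning at most $K$ wrong labels. By (1), $h^*$ certifies every clean test input that is not bad. At termination, fewer than $\sqrt{nK}$ of these are unlabeled. Hence there are at most $2\sqrt{nK}+k$ errors.

Since $K$, $k$ and $n\delta$ are all $O(n\rho)$, Theorem 4.1(a) follows. ∎

### A.3 Tools for the Lower Bounds

A *metric graph* is a finite graph whose edges are segments of given positive lengths, with the shortest-path metric on all of its points. A *graph instance* consists of a metric graph, a finite class on it, a test adversary, and a prior over finitely many *worlds*. Each world specifies a target, a distribution on labeled vertices, and a channel. Every perturbation follows a path within its budget and ends at a vertex. We subdivide edges when necessary.

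**Lemma A.2 (Transfer to $\ell_\infty$).** *For every graph instance and every $\gamma$, there is a finitely supported instance in $\ell_\infty$ with the following properties. Its class has no larger VC dimension, and each target has no larger $\gamma$-robust risk. Any learner for it yields a learner for the graph instance, in the same setting and with the same expected error.*

*Proof.* The graph $\Gamma$ has a finite cover $\pi:\tilde\Gamma\to\Gamma$ with no cycle of length at most $6\gamma$. Indeed, the fundamental group of each component is free, hence residually finite. So some normal subgroup of finite index avoids the finitely many conjugacy classes of short nontrivial loops.

Fix $L>2\gamma$. Embed the vertices of $\tilde\Gamma$ in $\ell_\infty$ by the Fréchet map
$$v\mapsto\bigl(\min\{\mathrm{dist}(v,v'),L\}\bigr)_{v'}.$$
The distance between two images is the minimum of $L$ and their graph distance.

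For $\xi\in\ell_\infty$, let $F(\xi)$ be the set of vertices whose images lie within $\gamma$ of $\xi$. This set has graph diameter at most $2\gamma$. If it is nonempty, the ball of radius $3\gamma$ around one member is a tree, and it contains the shortest paths between all members. The midpoint $c(\xi)$ of a longest such path is therefore within $\gamma$ of every member.

Define $h'(\xi)=h(\pi(c(\xi)))$, and put $h'(\xi)=0$ if $F(\xi)$ is empty. Composing with a fixed map cannot increase the VC dimension. If $h\equiv y$ on the $\gamma$-ball around a vertex $x$, then $h'\equiv y$ on the $\gamma$-ball around the image of every lift of $x$.

Draw examples as in $\Gamma$, and lift each one uniformly and independently. Perturb them by lifting the paths used in $\Gamma$. Path lifting is a bijection between fibers. So, conditional on all data in $\Gamma$, the observed points are independent uniform lifts of the observed points of $\Gamma$. A point is unperturbed exactly when it was unperturbed in $\Gamma$. A learner on $\Gamma$ can sample these lifts itself and run the given learner. ∎

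We also use three elementary facts.

**Disjoint deviations.** Suppose that, for some function $h_0$, each point has at most one $h\in\mathcal H$ differing from $h_0$ there. Then $\mathrm{VC}(\mathcal H)\le1$, since shattering two points requires two hypotheses that differ from $h_0$ at the first.

**Gluing.** Countably many finitely supported instances in $\ell_\infty$, each of VC dimension at most $d$, fit in one class of VC dimension at most $d$. Translate them so that the $\gamma$-neighborhoods of their supports are disjoint regions, and fix a default hypothesis for each. Allow any hypothesis of one instance on its region, with the defaults on the other regions and $0$ elsewhere. No member departs from the defaults in two regions, so a shattered set lies in one region.

**Conflict edges.** Put $\beta=b$ when rejection is forbidden and $\beta=b/2$ when it is allowed. A *conflict edge* has length $2\beta$ and joins examples with opposite labels. Its *mask* is its midpoint in the first case and a fixed endpoint in the second. Both endpoints are within $b$ of the mask, and every permitted output at the mask is an error for at least one of them.

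### A.4 Induction and Rejection: Lower Bounds

Let $\gamma<2a+\beta$. Let $\Gamma_M$ be the complete bipartite graph between hubs $(0,s)$ and $(1,s)$, $s\in[M]$, with edges of length $2a+2\beta$. Let $x(y,s,v)$ be the point at distance $a$ from $(y,s)$ on the edge to $(1-y,v)$, and give it label $y$. The segment from $x(y,s,v)$ to $x(1-y,v,s)$ is a conflict edge.

Choose a world $v\in[M]$ uniformly. Its examples are $x(y,s,v)$, with $y$ uniform and $s$ uniform in $[M]\setminus\{v\}$. The channel sends this point to $(y,s)$. The test adversary sends it to the mask of its conflict edge.

*Error.* Consider one test example $x(y,s,v)$. With probability at least $1-n/(M-1)$, no training hub carries the symbol $s$. Pair each such outcome with the outcome that has world $s$, the same training hubs, and test example $x(1-y,v,s)$. The two are equally likely and give an inductive learner the same input. Its expected error is therefore at least
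$$\frac12\left(1-\frac n{M-1}\right).\tag{2}$$

*Embedding.* We embed this instance directly, in order to control the dimension. A map $\sigma:[M]\to[2]$ induces a map $\Gamma_M\to\Gamma_2$ that is isometric on each edge. A random $\sigma$ keeps two given vertex-disjoint edges disjoint with probability at least $1/4$. By a union bound, there is a family of $O(\log M)$ maps such that every such pair is kept disjoint by some member.

For each member, take as coordinates the distances in $\Gamma_2$ to its eight points $x(y,s,v)$. This gives a nonexpanding map into $\ell_\infty^{O(\log M)}$. Examples on vertex-disjoint edges have images at distance at least
$$a+(2a+2\beta)+a>2\gamma.$$

*The class.* Suppose that a point $\xi$ is within $\gamma$ of some examples. Their edges intersect pairwise. Since the graph is bipartite, these edges share a hub. Fix such a hub $(y_\xi,s_\xi)$, depending only on that set of examples, and define
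$$h_v(\xi)=y_\xi\oplus\mathbf 1[s_\xi=v].$$
At all other points put $h_v=0$.

If $\xi$ is within $\gamma$ of $x(y,s,v)$ with $s\ne v$, its hub is $(y,s)$ or $(1-y,v)$. In both cases $h_v(\xi)=y$, so world $v$ has margin $\gamma$. The class has disjoint deviations.

Taking $M=2^{\Theta(D)}$ in (2) proves Theorem 4.1(c). Gluing over all $M$ proves Theorem 4.1(b) in settings I and R. ∎

### A.5 Transduction, with and without Rejection: Lower Bounds

The threshold can be rewritten as $\max\{a+\beta,\ \min\{2\beta,2a+\beta\}\}$, so two cases suffice.

**Case (1): $\gamma<a+\beta$.** For $\theta,y\in\{0,1\}$, take a vertex $x_{\theta,y}$ with label $y$, and join it to a hub $w_y$ by an edge of length $a$. Join $x_{0,y}$ to $x_{1,1-y}$ by a conflict edge. The result is a cycle of length $4a+4\beta$, on which $x_{\theta,0}$ and $x_{\theta,1}$ are antipodal.

World $\theta$ is uniform on these two points. Its nearest-neighbor classifier has margin $\gamma$. There are only two hypotheses, so the VC dimension is at most one.

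Choose $\theta$ uniformly, and send training points to their hubs and test points to their masks. The learner's entire input is independent of $\theta$. Given that input, each test example is equally likely to be either endpoint of its conflict edge. The expected error is at least $1/2$.

**Case (2): $\gamma<\min\{2\beta,2a+\beta\}$.** Worlds are vectors $g\in\{0,1\}^N$. For $j\in[N]$, take a vertex $x_{g,j}$ with label $g_j$, and join it to a hub $(j,g_j)$ by an edge of length $a$. Join $x_{g,j}$ to $x_{g',j}$ by a conflict edge whenever $g_j\ne g'_j$. World $g$ is uniform on its $N$ vertices, and the channel sends each to its hub.

Let $h_0$ give each point the label of its nearest hub, breaking ties by $0$. Let $h_g$ equal $g_j$ in the interior of each conflict edge at $x_{g,j}$, and equal $h_0$ elsewhere. At a point inside a conflict edge, exactly one of the two endpoint worlds differs from $h_0$. So the class has disjoint deviations.

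A shortest path of length at most $\gamma$ from $x_{g,j}$ can behave in two ways. It may enter one of that vertex's conflict edges, and then it cannot reach the other end because $\gamma<2\beta$. Or it may head toward the hub, and then it enters any other conflict edge by at most $\gamma-2a<\beta$. In both cases $h_g=g_j$ along the path. Thus world $g$ has margin $\gamma$.

Choose $g$ uniformly, and let $I$ be the set of training indices. Let $g'$ agree with $g$ on $I$ and disagree elsewhere. With probability at least $1-nm/N$, no test index lies in $I$. On that event, the adversary sends each test example $x_{g,j}$ to the mask of its edge to $x_{g',j}$. Otherwise it does nothing.

Given the indices, $g\mapsto g'$ is an involution. On the stated event, it preserves the learner's input and reverses every test label. The expected error is therefore at least $\frac12(1-nm/N)$.

Lemma A.2, with gluing over $N$ in Case (2), completes the proof of Theorem 4.1(b). ∎

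### A.6 Transduction+Rejection: The Square-Root Rate

We prove Theorem 4.2. Increasing $\gamma$ only strengthens the claim, so assume
$$a\le\gamma<\min\{a+b,\ 2a+b/2\}.$$

*The graph.* Fix $q\ge2$. For each ordered pair $i\ne j$ in $[q]$, take a path with vertices $x^\circ_{ij},x^+_{ij},x^-_{ij}$, in this order, and edges of length $b$. Their labels are $1,1,0$. Join them by edges of length $a$ to hubs $w^\circ,w^+_j,w^-_i$, respectively. These five edges, with the hubs removed, form *cell* $(i,j)$.

World $c\in[q]$ chooses a cell $(i,j)$ uniformly and outputs
$$
x^+_{ij}\ \text{ if }c=i,\qquad x^-_{ij}\ \text{ if }c=j,\qquad x^\circ_{ij}\ \text{ otherwise.}
$$
The channel sends each example to its hub. The test adversary sends each example in cell $(i,j)$ to $x^+_{ij}$.

*The margin.* Passing through a hub costs $2a$ and preserves the superscript. Changing between $+$ and either other superscript costs $b$.

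Consider a negative example $x^-_{ic}$ of world $c$. Any example $x^\circ$ of that world lies in another cell, so it is at distance at least $2a+2b$. The cells $(i,c)$ and $(c,j)$ share only the hub $w^\circ$. A path to $x^+_{cj}$ thus uses that hub or two hubs, and has length at least $\min\{2a+3b,4a+b\}$. All these distances exceed $2\gamma$.

Let $Z=\bigcup_iB(w^-_i,\gamma-a)$, and let $h_0$ be $0$ on $Z$ and $1$ elsewhere. Let $h_c$ equal the example's label on the $\gamma$-ball around each example of world $c$, and equal $h_0$ elsewhere. By the preceding paragraph, $h_c$ is well defined and has margin $\gamma$.

*The VC dimension.* We locate the points where $h_c\ne h_0$.

- A ball around $x^\circ$ misses $Z$, because $\mathrm{dist}(x^\circ,w^-_i)\ge a+2b>2\gamma-a$.
- The only hub within $\gamma$ of $x^-_{ic}$ is $w^-_i$, and a path of length at most $\gamma$ through it ends in $Z$. So deviations in this ball lie in cell $(i,c)$ and outside $Z$.
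- The only hub within $\gamma$ of $x^+_{cj}$ is $w^+_j$. A path of length at most $\gamma$ through it ends outside $Z$, because $\mathrm{dist}(w^+_j,w^-_i)\ge2a+b>2(\gamma-a)$. So deviations in this ball lie in cell $(c,j)$ and inside $Z$.

Thus, in cell $(i,j)$, only $h_i$ can deviate inside $Z$ and only $h_j$ can deviate outside $Z$. The class has disjoint deviations.

**Realizable case.** Take $d$ disjoint copies of the graph, with independent uniform worlds $c_1,\dots,c_d$. Draw each example from a uniformly chosen copy. The product class has VC dimension at most $d$, and the presented test batch is independent of the worlds.

Condition on the batch, and consider an input in cell $(i,j)$ of copy $t$. Condition also on the worlds of the other copies. If $c_t=i$, the input is clean with label $1$. If $c_t=j$, it has label $0$. Every output errs in at least one of these two cases, and each case has prior probability $1/q$.

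In world $c$, the hubs $w^\pm_s$ with $s\ne c$ all have equal mass, and the hubs $w^\pm_c$ have none. So the two cases give equal probability to every training sequence that avoids $w^\pm_i$ and $w^\pm_j$ in copy $t$. In either case, these sequences have total probability at least $1-2n/(dq(q-1))$. Hence the expected error is at least
$$\frac1q\left(1-\frac{2n}{dq(q-1)}\right).$$
For $q=\lceil2\sqrt{n/d}\rceil+1$, this is at least $1/(2q)\ge\frac18\sqrt{d/n}$.

**Agnostic case.** Use one copy. Whenever world $c$ would output $x^+_{ij}$ or $x^-_{ij}$, it now outputs the other of these two labeled examples with probability $1/q$. The $\gamma$-robust risk of $h_c$ is at most $2/q^2$.

Every hub $w^\pm_s$, including those with $s=c$, now has mass $1/q^2$. The training data and the presented batch are therefore independent of $c$. Given an input in cell $(i,j)$, consider two events: $c=i$ and the example was $x^+_{ij}$, or $c=j$ and the example was $x^-_{ij}$. Each has probability $(1-1/q)/q\ge1/(2q)$, and every output errs on one of them.

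For $0<\eta\le1/2$, take $q=\lceil\sqrt{2/\eta}\rceil$. The robust risk of $h_c$ is then at most $\eta$, and the error is at least $\sqrt\eta/5$.

Lemma A.2 and gluing over $q$ give one class for both bounds. ∎

## Appendix B: Training Perturbations That Depend on the Sample

The independence of the training perturbations cannot be dropped from Corollary 4.3. Without it, the margin $2\epsilon$ required by Montasser et al. (2021) and Palumbo et al. (2024) is necessary even with both tools.

**Proposition B.1.** *Let $a=b=\epsilon$ and $\gamma<2\epsilon$, and allow the training perturbations to depend on the whole training sample. Then some class of VC dimension at most three on $\ell_\infty$ has realizable minimax error $1/2$ in setting TR, for all $n,m$.*

*Proof.* Take $2M$ hubs, with $M$ of each color $\lambda\in\{0,1\}$. A world $g=(\theta,Z)$ is a bit together with a list of $N$ hubs. It is uniform on vertices $x_{g,t}$, $t\in[N]$. The vertex $x_{g,t}$ has label $\theta\oplus\lambda(Z_t)$ and is joined to $Z_t$ by an edge of length $\epsilon/2$. Join $x_{g,t}$ to $x_{g',t}$ by a *bridge* of length $2\epsilon$ when their labels agree, $\theta\ne\theta'$, $Z'_t\notin Z$ and $Z_t\notin Z'$.

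Let $h_g$ be $\theta$ plus the color of the nearest hub, modulo two and with a fixed tie rule. The exception is the interior of each bridge at $x_{g,t}$, where $h_g$ takes that vertex's label.

A shortest path of length less than $2\epsilon$ from $x_{g,t}$ either stays in one of its bridges, or heads toward $Z_t$ and enters any other bridge less than halfway. In the second case, the far end of that bridge cannot belong to $g$, since $Z_t\in Z$. So world $g$ has margin $\gamma$. For each $\theta$, the hypotheses have disjoint deviations. The class thus has at most ten patterns on four points, and its VC dimension is at most three.

Choose $g$ uniformly. The adversary forms $g'$ by flipping $\theta$ and, at each training index, replacing $Z_t$ by a uniform hub of the opposite color. Given the sampled indices, $(g,g')$ is exchangeable.

As $N\to\infty$ and $M/N^2\to\infty$, with probability tending to one all original and replacement hubs are distinct and no test index is a training index. On this event, send each training point to the midpoint of its bridge to $x_{g',t}$. Send each test point to whichever of $x_{g,t},x_{g',t}$ belongs to the world with bit $0$. Exchanging $g$ and $g'$ preserves the learner's input, and every output errs in one of the two worlds.

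The proof of Lemma A.2 applies unchanged to this adversary, and gluing finishes the argument. ∎

## Appendix C: Limitations

The thresholds are exact for all $a,b>0$, but the rates have two gaps. The upper bounds contain a logarithm that the lower bounds lack. Also, when $a<b<2a$ and $a+b\le\gamma<\min\{2b,2a+b/2\}$, we only place the optimal error in setting TR between $\Omega(\eta+d/n)$ and $O(\sqrt\rho)$.

The lower bounds use specially constructed classes in $\ell_\infty$. Particular classes, or other norms such as $\ell_2$, may admit smaller margins. All results are statistical, and we make no empirical claims.
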